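\documentclass[a4paper,11pt,leqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ANN}{\textsf{ANN}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\E}{\mathbb{E}}

\title{Sketches Below the Sampling Bound for Streaming Approximate Nearest Neighbor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate Nearest Neighbor (\ANN) search over a stream of $n$ points admits sublinear sketches when a query is promised $m$ points within the search radius $r$. Danait, Das and Bhore keep a uniform sample of $O(n/m)$ points and index it in $O((n/m)^{1+\rho})$ words, where $\rho$ is the exponent of an \textsc{LSH} family. They also show that $\Omega(n/m)$ bits are needed in the worst case.

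We show that most of this sample can be discarded when a typical stream point has far fewer neighbors than the query. Let $\bar m$ be the average number of stream points within distance $2r$ of a stream point, with each count capped at $m$. In every metric space, and without knowing $\bar m$, our sketch keeps $K=\Ot(1+n\bar m/m^2)$ points of the sample. With good probability one of them is still within distance $r$ of the query. The sketch uses $O(K^{1+\rho})$ words and answers a query with $O(K^\rho)$ distance computations. For $m=\sqrt n$ and $\bar m=O(1)$, all costs drop from polynomial to polylogarithmic.

We prove that the number of stored points is optimal up to logarithmic factors for every $\bar m$, even if the stream has only one dense ball, and that the radius $2r$ cannot be reduced.
\end{abstract}

\section{Introduction}

A system that answers similarity queries over a long stream cannot keep every point it sees. It has to decide what to keep as the points arrive, before the queries are known. Uniform sampling is the simplest rule, but it spends as much memory on isolated points as on the dense regions where answers are promised. We study how much can be saved by telling the two apart in one pass.

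\paragraph{Approximate Nearest Neighbor (\ANN):}
In the $(c,r)$ version of the problem, a query that has a data point within distance $r$ must receive a data point within distance $cr$. Locality-sensitive hashing (\textsc{LSH}) solves it in space about $n^{1+\rho}$ and query time about $n^\rho$ \cite{IM,HIM}. Later work improved the exponents in Euclidean and Hamming space \cite{AR,ALRW}, lowered the overhead of the general reduction \cite{Chr,Ahle}, and traded time for space through function inversion \cite{McC,DGYZ}. All of these structures keep a record of every point.

\paragraph{Sublinear Sketches:}
Coleman, Baraniuk and Shrivastava \cite{CBS} recover the identifiers of near neighbors in sublinear memory, under a stability condition on the query. Our starting point is the theorem of Danait, Das and Bhore \cite{DDB}. They assume that every ball of radius $r$ holds a Poisson number of points with mean $m=\Omega(n^\eta)$, and they run \textsc{LSH} on a uniform sample of $O(n^{1-\eta})$ points. A better index can be substituted for \textsc{LSH}, but the sample stays the same size. To our knowledge, no smaller sketch was known for general metric spaces under a promise of this kind.

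\paragraph{Heavy Hitters:}
When near points are identical, the task resembles finding the items of frequency at least $m$. There, sampling is not the best method. CountSketch \cite{CCF} needs only $\Ot(1+F_2/m^2)$ space, where $F_2$ is the sum of the squared frequencies. It relies on all copies of an item reaching the same counter. The neighbors of a query in a metric space need not share a hash bucket, and a bucket that excludes the far points may hold only an $n^{-\rho}$ fraction of them.

\begin{center}
\emph{Can a streaming \ANN{} sketch achieve the analogue of the $F_2/m^2$ bound\\ in an arbitrary metric space, with no polynomial loss?}
\end{center}

\paragraph{Streaming Models:}
We work first with \emph{insertion-only} streams. We then allow deletions (the \emph{turnstile} model) and expiry of old points (the \emph{sliding-window} model). In all three, the stream and the queries are fixed independently of the algorithm's random choices.

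\subsection{Problem Definitions}

Let $(\mathcal X,D)$ be a metric space, and let $B(q,r)$ be the closed ball of radius $r$ around $q$. Stream points carry distinct identifiers and are counted with multiplicity.

\begin{problem}[Streaming $(c,r)$-\ANN{} with threshold $m$]\label{prob}
We are given integers $n\ge2$ and $1\le m\le n$, followed by a stream $P$ of at most $n$ points. A query $q$ may be asked at any time.
\begin{itemize}
\item The answer must be \texttt{NULL} or a stream point in $B(q,cr)$.
\item If at least $m$ points have arrived in $B(q,r)$, the answer may be \texttt{NULL} with probability at most $1/10$.
\end{itemize}
\end{problem}

This includes the model of \cite{DDB}, since a Poisson variable with mean $2m$ is at least $m$ except with probability $e^{-m/4}$. Nothing is assumed about the rest of the stream or its order.

\subsection{Our Contributions}

We answer the question affirmatively. Table~\ref{tab} summarizes the bounds.

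\begin{enumerate}
\item \textbf{Fewer stored points.} Theorem~\ref{main} replaces $n/m$ by $\Ot(1+n\bar m/m^2)$ in the bounds of \cite{DDB} on stored points, space and query time. The sketch is always a subset of a uniform sample of rate $O(1/m)$. Only points in dense regions are indexed.
\item \textbf{Fast insertions.} The selection costs $\Ot(1+n/m^2)$ distance computations per arrival, which is polylogarithmic for $\eta\ge1/2$. Theorem~\ref{fast} uses hashing to reduce this cost for smaller $\eta$.
\item \textbf{Very dense regions.} Theorem~\ref{tail} shows that a cluster of small diameter costs only polylogarithmically many stored points, however large it is.
\item \textbf{Matching lower bounds.} Section~\ref{lower} shows that the number of stored points, the radius $2r$, and the number of distance computations without hashing are all essentially optimal.
\end{enumerate}

\begin{table}[ht]
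\centering\small
\begin{tabular}{lcccc}
\toprule
& points & space & query & insertion\\
\midrule
\cite{DDB} & $n^{1-\eta}$ & $n^{(1-\eta)(1+\rho)}$ & $n^{(1-\eta)\rho}$ & $n^{(1-\eta)\rho}$\\
Theorem~\ref{main} & $n^{\kappa}$ & $n^{\kappa(1+\rho)}$ & $n^{\kappa\rho}$ & $n^{\kappa\rho}+n^{1-2\eta}$\\
Theorem~\ref{fast}(a), any norm & $n^{\kappa}$ & $n^{\kappa(1+\rho)}$ & $n^{\kappa\rho}$ & $n^{\kappa\rho}$\\
\bottomrule
\end{tabular}
\caption{Bounds for a stream of length $n$ and a fixed \textsc{LSH} family, up to logarithmic factors. Here $m=n^\eta$, $\bar m=n^\gamma$ with $0\le\gamma\le\eta$, and $\kappa=\max\{0,1-2\eta+\gamma\}\le1-\eta$. In the last row, $\bar m$ is measured at radius $2cr$.}
\label{tab}
\end{table}

\textbf{Scope.} Our bounds hold in expectation, and our insertion costs are amortized, whereas the insertion bound of \cite{DDB} is worst-case. If every ball is as full as the query's, as in the homogeneous Poisson model, then $\bar m=\Theta(m)$ and we recover the space and query bounds of \cite{DDB} without improving them. In that case we do not remove the factor $(n/m)^\rho$ that separates their upper and lower bounds. When dense regions are few, our total space meets the lower bound.

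\textbf{Related techniques.} Sampling an item and then watching for repeats is the sample-and-hold method \cite{EV}. Rules that drop unpromising samples were developed for frequency moments and heavy hitters in \cite{BO,BKSV,JWZ}. The work of Jayaram, Woodruff and Zhou \cite{JWZ}, which covers $\ell_2$ heavy hitters, is the closest to ours. These papers concern identical items. Alet et al.\ \cite{ACKL} sample points and count their neighbors in a metric space, with a number of samples that grows like $n/m$. We borrow the idea of making a sample earn its place. We add an eviction rule whose analysis needs only a small independence number, and which adapts to the stream without a promise on $\bar m$.

\section{Preliminaries}

\subsection{Locality Sensitive Hashing}

\begin{definition}
A distribution $\mathcal H$ over functions on $\mathcal X$ is \emph{$(r_1,r_2,p_1,p_2)$-sensitive} if points at distance at most $r_1$ collide with probability at least $p_1$, and points at distance more than $r_2$ collide with probability at most $p_2$. We assume $0<p_2<p_1<1$ and write $\rho=\log(1/p_1)/\log(1/p_2)$.
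\end{definition}

A \emph{table of width $k$} groups points by the values of $k$ independent functions from $\mathcal H$. The notation $\Ot$ hides powers of $\log n$ and, where hashing is involved, a factor $\lceil\log_{1/p_2}n\rceil$. Word counts exclude the descriptions of stored points and hash functions.

\subsection{Approximate Nearest Neighbor}

\begin{theorem}[\cite{HIM}]\label{him}
An $(r,cr,p_1,p_2)$-sensitive family yields a fully dynamic $(c,r)$-near neighbor structure for at most $a$ points that uses $O(a^{1+\rho}/p_1)$ words. A query or update takes $O(a^\rho/p_1)$ distance computations and $O((a^\rho/p_1)\lceil\log_{1/p_2}a\rceil)$ hash evaluations. A query fails with probability at most $1/3+1/e$.
\end{theorem}

We use nine independent copies, which fail together with probability less than $1/20$. We check the distance of every answer.

\subsection{Occupancy of a Stream}

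For $x\in P$ let $\deg_R(x)=|P\cap B(x,R)|$, and define
\[
\Phi_R=1+\frac1{m^2}\sum_{x\in P}\min\{m,\deg_R(x)\}.
\]
Thus $\Phi_{2r}=1+|P|\bar m/m^2$, and always $1+|P|/m^2\le\Phi_R\le1+n/m$.

\begin{definition}
We call $R$ an \emph{$\alpha$-pairing radius} if any $\alpha+1$ points in a ball of radius $r$ include two at distance at most $R$.
\end{definition}

In every metric space, $2r$ is a $1$-pairing radius. In Euclidean space, $r\sqrt{2+2/\alpha}$ is an $\alpha$-pairing radius, because $\alpha+1$ points of $B(q,r)$ satisfy
\[
\sum_{i<j}\|x_i-x_j\|^2\le(\alpha+1)\sum_i\|x_i-q\|^2\le(\alpha+1)^2r^2.
\]

\subsection{Multiparty Set Disjointness}

\begin{theorem}[\cite{CKS,Gro}]\label{disj}
Suppose $t\ge2$ players hold subsets of $[U]$. The sets are either pairwise disjoint, or all share one element and are otherwise pairwise disjoint. A randomized one-way protocol that distinguishes the two cases with error at most $1/10$ sends $\Omega(U/t)$ bits in total.
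\end{theorem}

\section{Streaming $(c,r)$-Approximate Near Neighbor}

We sample at rate $O(1/m)$ and pass the sample through a sequence of waiting levels. A point moves up when a suitably marked neighbor arrives, and marks become rarer at higher levels. A point that clears every level enters a permanent \emph{archive}. From time to time a level is emptied. Low levels are emptied often, which removes isolated points. This does little harm to a dense ball, because only a few of its points can be at a low level at any moment.

\subsection{The Algorithm}

It is convenient to describe the selection in terms of graphs. Fix an integer $\alpha\ge1$ and set
\[
\ell=\lceil10\log_2n\rceil,\qquad J=2\ell,\qquad p=\min\Big\{1,\frac{16}m\Big\},\qquad h=\Big\lfloor\frac m{32\alpha\ell^5}\Big\rfloor .
\]
Level $j\in\{0,\dots,J-1\}$ uses a graph $G_j$ on $P$, fixed independently of the random choices below. In the basic version, every $G_j$ joins the pairs at distance at most $R$.

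Each point is \emph{sampled} with probability $p$. If $h=0$, sampled points go directly to the archive. Otherwise, put
\[
w_j=\min\{2^j,h\},\qquad F_j=\ell\lceil h/w_j\rceil\qquad(0\le j<J).
\]
For each $j$, a point $x$ is \emph{$j$-marked} with probability $1/w_j$, and it has a uniform value $u_{x,j}\in[0,1]$. All these choices are independent and are drawn when first needed.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\textsf{Sieve}: selecting the points to store}\label{alg}
Start with empty levels $Q_0,\dots,Q_{J-1}$, an empty archive $Q_J$, and $K_j\gets2J$ for all $j<J$\;
\BlankLine
\textit{Arrival of $y$:}\;
\For{$j=J-1,\dots,0$}{
 \If{$y$ is $j$-marked}{
  \ForEach{$x\in Q_j$ adjacent to $y$ in $G_j$, in order of arrival}{
   remove $x$ from $Q_j$ and call \textsc{Enter}$(x,j+1)$\;
  }
 }
}
\lIf{$y$ is sampled}{call \textsc{Enter}$(y,0)$}
\BlankLine
\textsc{Enter}$(x,j)$:\;
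\If{$j<J$, $K_j\le n$ and $u_{x,j}<1/K_j$}{
 discard all points of $Q_j$ \tcp*{a flush of level $j$}
 double $K_j$ after every $F_j$-th flush of level $j$\;
}
add $x$ to $Q_j$\;
\end{algorithm}

\textit{Query processing.} We keep the archive in the structure of Theorem~\ref{him}, and rebuild it with twice the capacity whenever it fills. Queries consult only this structure.

\subsection{Correctness}

In the lemmas below we assume $h\ge1$, so that $n\ge32\ell^5$. Let $G$ be the intersection of the graphs $G_j$. Let $d(x)$ be one plus the degree of $x$ in their union.

The parameter $K_j$ takes at most $\ell$ values that do not exceed $n$. Hence, in every execution,
\begin{equation}\label{flushes}
\text{level $j$ is flushed at most }\ell F_j\le2\ell^2h/w_j\text{ times.}
\end{equation}

\begin{lemma}\label{marks}
Let $\mathbf E_1$ be the following event. For every $x\in P$ and $j<J$, any $\ell w_j$ consecutive terms in the sequence of $G$-neighbors arriving after $x$ include a $j$-marked point. Then $\Pr[\mathbf E_1]\ge1-n^{-7}$.
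\end{lemma}
\begin{proof}
There are at most $n^2J\le n^3$ such runs. Each has no mark with probability $(1-1/w_j)^{\ell w_j}\le e^{-\ell}\le n^{-10}$.
\end{proof}

Points affect one another's storage only through flushes. To make this precise, call a triple $(y,j,x)$ a \emph{slot}. It stands for the moment, during the arrival of $y$, at which $x$ would enter level $j$. Slots are ordered as in Algorithm~\ref{alg}: by the arrival of $y$, then by decreasing $j$, then by the arrival of $x$. The \emph{flush history} is the set of slots at which a flush occurs.

The marks and the flush history define an \emph{itinerary} for every point $x$, sampled or not. It starts at level $0$ when $x$ arrives. It moves from level $j$ to level $j+1$ at the next $j$-marked arrival adjacent to $x$ in $G_j$. It is \emph{cut} if its current level is flushed at a slot after the one at which it entered. A sampled point follows its itinerary exactly. At a given time, we call $x$ \emph{good} if its itinerary has reached the archive.

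\begin{lemma}\label{good}
Assume $\mathbf E_1$, and fix any flush history satisfying \eqref{flushes}. Let $C\subseteq P$ induce a subgraph of $G$ with independence number at most $\alpha$. At any time after all points of $C$ have been processed, all but at most $m/2$ of them are good.
\end{lemma}
\begin{proof}
Consider a moment between two arrivals. Call $x\in C$ \emph{$t$-young} if it has arrived and fewer than $t$ of its $G$-neighbors have arrived since. Color the $t$-young points greedily, from the latest to the earliest. This uses at most $t$ colors, and each color class is independent in $G$. So at most $\alpha t$ points of $C$ are $t$-young.

By $\mathbf E_1$, an itinerary leaves level $i$ within $\ell w_i$ arrivals of $G$-neighbors, unless it is cut first. Also $\ell(w_0+\dots+w_j)\le2\ell^2w_j$. Therefore a point whose itinerary is at a level at most $j$ is $2\ell^2w_j$-young. At most $2\alpha\ell^2w_j$ points of $C$ are in this position.

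Suppose level $j$ is flushed during the arrival of $y$. This can cut only the itinerary of $y$ and itineraries that were at a level at most $j$ just before $y$. So it cuts at most $3\alpha\ell^2w_j$ itineraries from $C$. By \eqref{flushes}, the total number cut is at most
\[
\sum_{j<J}\frac{2\ell^2h}{w_j}\cdot3\alpha\ell^2w_j=12\alpha\ell^5h .
\]
At most $2\alpha\ell^2h$ further itineraries are still waiting. The sum is at most $14\alpha\ell^5h\le m/2$.
\end{proof}

The set of good points depends on the sample, since sampled points cause the flushes. The next lemma handles this dependence. It is the reason for triggering flushes by coin tosses, in place of a fixed capacity.

\begin{lemma}\label{hit}
Let $C$ be a fixed set as in Lemma~\ref{good}, with $|C|\ge m$. Once $C$ has been processed, the archive contains a point of $C$ with probability at least $1-e^{-4}-n^{-7}$.
\end{lemma}
\begin{proof}
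Call a sampled point $x$ \emph{quiet} if $u_{x,j}\ge1/(2J)$ for all $j<J$, and \emph{loud} otherwise. Each point is quiet with probability at least $p/2$.

A quiet point never causes a flush, because $K_j\ge2J$. The parameters $K_j$ depend only on earlier flushes. By induction over the slots, the flush history is therefore determined by the marks, the set of loud points, and their values $u_{x,j}$.

Condition on these data, and assume $\mathbf E_1$. The good points are now fixed, and Lemma~\ref{good} gives at least $m/2$ of them in $C$. If one is loud, it is in the archive. Otherwise each of them is quiet independently with conditional probability at least $p/2$. The probability that none is sampled is at most $(1-p/2)^{m/2}\le e^{-4}$.
\end{proof}

We next bound the memory. Let $\widehat Q_j$ be the set of points added to $Q_j$ since its latest flush, or since the start if there has been none. It contains $Q_j$. Let $M_j$ be the largest size that $\widehat Q_j$ ever has, and let $N_j$ be the total number of points that enter level $j$.

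\begin{lemma}\label{size}
For each $j<J$,
\begin{equation}\label{peak}
\E M_j\le4\ell^2+1+\frac{12w_j}{h}\,\E N_j .
\end{equation}
Consequently,
\[
\E M_j=O\bigg(\ell^2+\frac{\alpha\ell^5}{m^2}\min\Big\{w_jn,\ \sum_{x\in P}\min\{m,d(x)\}\Big\}\bigg).
\]
\end{lemma}
\begin{proof}
The value $u_{x,j}$ is first examined when $x$ enters level $j$. So the values of successive entrants form a prefix of an independent uniform sequence $v_1,\dots,v_n$. For each $K\le n$ in $\{2J,4J,8J,\dots\}$, consider two properties.
\begin{enumerate}
\item[(i)] Fewer than $F_j$ indices $i\le KF_j/6$ have $v_i<1/K$.
\item[(ii)] Any $\ell K$ consecutive terms include one below $1/K$.
\end{enumerate}
The first fails with probability at most $(e/6)^{F_j}\le2^{-\ell}$, and the second with probability at most $ne^{-\ell}$. So both hold for all these $K$ with probability at least $1-n^{-7}$. Assume that they do.

Let $K^*$ be the least member of $\{2J,4J,\dots\}$ with $K^*F_j/6\ge N_j$. Then $K^*\le\max\{4\ell,12N_j/F_j\}$. We claim that $M_j\le\ell K^*$. This is trivial if $K^*>n$. Otherwise (i) shows that $K_j$ never exceeds $K^*$, and (ii) then shows that any $\ell K^*$ consecutive entrants include one that causes a flush. This proves the claim. Since $F_j\ge\ell h/w_j$, and $M_j\le n$ always, we obtain \eqref{peak}.

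To enter level $j\ge1$, a point must be sampled and have a $(j-1)$-marked neighbor. As $w_j\le2w_{j-1}$, we get
\begin{equation}\label{enter}
w_j\Pr[x\text{ enters level }j]\le p\min\{w_j,2d(x)\}.
\end{equation}
This also holds for $j=0$, where $w_0=1$. Now sum over $x$, and use $w_j\le m$ and $p/h=O(\alpha\ell^5/m^2)$.
\end{proof}

\begin{lemma}\label{archive}
With probability at least $1-n^{-9}$, every archived point has $d(x)>h/2$.
\end{lemma}
\begin{proof}
For each of the $\ell$ levels $j\ge\ell$ we have $w_j=h$, and an archived point must have a $j$-marked neighbor. Marks of different levels are independent. If $d(x)\le h/2$, this has probability at most $2^{-\ell}\le n^{-10}$. Take a union bound over $x$.
\end{proof}

These lemmas give our main result.

\begin{theorem}\label{main}
Let $(\mathcal X,D)$ have an $(r,cr,p_1,p_2)$-sensitive family, and let $R$ be an $\alpha$-pairing radius. One may always take $R=2r$ and $\alpha=1$. Put
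\[
A=1+\frac1m\big|\{x\in P:\deg_R(x)>h/2\}\big|,
\]
which is both $O(n/m)$ and $\Ot(\alpha\Phi_R)$. There is a one-pass data structure for Problem~\ref{prob}, given neither $\Phi_R$ nor $A$, with the following expected costs on every stream.
\begin{itemize}
\item The peak number of stored points is $O(\min\{n/m,\ \alpha\Phi_R\log^6n\})$.
\item The space is $O(1)$ words per stored point, plus $O(A^{1+\rho}/p_1+\log n)$ words.
\item A query takes $O(A^\rho/p_1)$ distance computations and $O((A^\rho/p_1)\lceil\log_{1/p_2}n\rceil)$ hash evaluations.
\item An insertion costs the same as a query, amortized, plus $\Ot(1+\alpha n/m^2)$ distance computations.
\end{itemize}
\end{theorem}
\begin{proof}
Each point counted in $A$ has $\min\{m,\deg_R(x)\}\ge(h+1)/2>m/(64\alpha\ell^5)$. Hence $A=O(\alpha\ell^5\Phi_R)$.

Let every $G_j$ join the pairs at distance at most $R$, so that $d(x)=\deg_R(x)$. We find the neighbors of a $j$-marked arrival by scanning $Q_j$.

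\emph{Failure probability.} The stream points in $B(q,r)$ induce a graph with independence number at most $\alpha$. By Lemma~\ref{hit}, one of them is archived except with probability $e^{-4}+n^{-7}$. If $h=0$, the exceptional probability is at most $(1-p)^m\le e^{-16}$. The archive is independent of the hash functions that index it, so the index adds at most $1/20$. The total is below $1/10$.

\emph{The archive.} Let $a$ be its final size. The number of sampled points with $\deg_R(x)>h/2$ is binomial with mean at most $16A$. It bounds $a$ when $h=0$, and otherwise it bounds $a$ on the event of Lemma~\ref{archive}. Since $a\le n$, we get $\E a^2=O(A^2)$. Hence $\E a^\theta=O(A^\theta)$ for $0\le\theta\le2$, and Theorem~\ref{him} gives the stated costs of the index.

\emph{The waiting levels.} Summing Lemma~\ref{size} over the $J$ levels gives $O(\alpha\ell^6\Phi_R)$ points. Every stored point is sampled, which also gives the bound $pn=O(n/m)$.

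\emph{Scanning.} An arrival scans $Q_j$ with probability $1/w_j$, independently of the contents of $Q_j$. By Lemma~\ref{size}, its expected number of distance computations is at most
\[
\sum_{j<J}\frac{\E M_j}{w_j}=O\Big(\ell^3+\frac{\alpha\ell^6n}{m^2}\Big).\qedhere
\]
\end{proof}

\begin{remark}
The sieve uses no hashing, and it retains a point within distance $r$ itself. So any other near neighbor structure, such as those of \cite{ALRW,McC}, can be built on the archive in place of the uniform sample.
\end{remark}

\subsection{Faster Insertions}

For $m=n^\eta$ and $\alpha=1$, the scanning cost is within the update bound of \cite{DDB}, up to logarithmic factors, when $\eta\ge(1-\rho)/(2-\rho)$. For smaller $\eta$ we find neighbors by hashing. Part (a) below applies to every normed space with a sensitive family, by rescaling the family. Part (b) needs only the original family, and none of its bounds exceeds the corresponding bound of \cite{DDB} by more than logarithmic factors.

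\begin{theorem}\label{fast}
Let $(\mathcal X,D)$ have an $(r,cr,p_1,p_2)$-sensitive family. Problem~\ref{prob} can be solved with the following expected costs, where insertions are amortized.
\begin{enumerate}
\item[(a)] Suppose there is also a $(2r,2cr,p_1,p_2)$-sensitive family, and let $S=\Phi_{2cr}+n/m^2$. The sketch stores $\Ot(S)$ points in $\Ot(S^{1+\rho}/p_1)$ words. Queries and insertions cost $\Ot(S^\rho/p_1)$.
\item[(b)] In general, let $T=(n/m)^\rho/p_1$, $R=\max\{2,c\}r$ and $S=\min\{n/m,T\Phi_R\}$. The sketch stores $\Ot(S)$ points in $\Ot(ST)$ words. Queries cost $\Ot(S^\rho/p_1)$ and insertions cost $\Ot(T)$.
\end{enumerate}
\end{theorem}
\begin{proof}
In both parts, each level keeps its points in $L=\lceil\ell p_1^{-k}\rceil$ tables of width $k$. The graph $G_j$ joins two points if they collide in a table of level $j$ and are within distance $R$. A $j$-marked arrival inspects its $L$ buckets.

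Every inspected point within distance $R$ leaves the level. Such inspections, and all table updates, therefore cost $\Ot(L)$ per entry into a level. Each stream point makes at most $J$ entries. It remains to choose the parameters and to bound the inspections of points farther than $R$. We apply Lemmas~\ref{hit}--\ref{archive} conditionally on the tables, and index the archive with independent hash functions as before.

(a) Take $R=2cr$, $\alpha=1$ and $k=\lceil\log_{1/p_2}(1+n/m^2)\rceil$. Use the second family, with independent tables at different levels. Then $L=\Ot(S^\rho/p_1)$. Except with probability $n^2Je^{-\ell}$, every pair within distance $2r$ is an edge of every $G_j$. In that case the stream points in $B(q,r)$ form a clique of $G$.

The set $\widehat Q_j$ depends only on the lower levels and on the values $u_{x,j}$. It is thus independent of the tables and marks of level $j$. By Lemma~\ref{size}, the expected number of far inspections per arrival is at most
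\[
\sum_{j<J}\frac{Lp_2^k\,\E M_j}{w_j}=\Ot(L).
\]
As $d(x)\le\deg_{2cr}(x)$, the levels and the archive hold $\Ot(\Phi_{2cr})$ points. The claimed costs follow.

(b) Take $k=\lceil\log_{1/p_2}(n/m)\rceil$ and $\alpha=L=\Ot(T)$. Use the original family, with the same hash functions at every level. Except with probability $ne^{-\ell}$, every stream point of $B(q,r)$ collides with $q$ in some table. Those that do so in one given table form a clique of $G$. So the ball is covered by $L$ cliques, and its independence number is at most $\alpha$.

All waiting points are sampled, and $R\ge cr$. Hence an arrival makes at most $L\cdot pn\cdot p_2^k=O(L)$ far inspections per level in expectation. The number of stored points is both $O(n/m)$ and $\Ot(L\Phi_R)$. The index takes $\Ot(S^{1+\rho}/p_1)=\Ot(ST)$ words.
\end{proof}

\subsection{Very Dense Regions}

A cluster of $f\gg m$ points contributes $f/m$ to $\Phi_R$, although one representative would do. A little slack in the search radius removes this cost. For $0\le s\le R$, define
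\[
\Psi_{R,s}=\min_{k\ge0,\ Z_1,\dots,Z_k}\Big(1+k+\frac1{m^2}\sum_{x\in P\setminus(Z_1\cup\dots\cup Z_k)}\min\{m,\deg_R(x)\}\Big),
\]
where the $Z_i$ are subsets of $P$ of diameter at most $s$. Clearly $\Psi_{R,s}\le\Phi_R$.

\begin{theorem}\label{tail}
Let $R$ be an $\alpha$-pairing radius, and suppose there is an $(r+s,cr,p_1,p_2)$-sensitive family. Then the bounds of Theorem~\ref{main} hold with both $\alpha\Phi_R$ and $A$ replaced by $\Ot(\alpha\Psi_{R,s})$.
\end{theorem}
\begin{proof}
Call an arrival $y$ \emph{eligible} if, after the promotions that it causes, no archived point is within distance $s$ of it. We let $y$ enter level $0$ only if it is sampled and eligible. Testing this for sampled points costs at most $p^2n=O(n/m^2)$ distance computations per arrival in expectation.

If $h=0$, each $Z_i$ contributes at most one archived point, and every sampled point is within $s$ of the archive. The claim follows, since $1/m=\Ot(\alpha/m^2)$ in this case. So let $h\ge1$, and assume $\mathbf E_1$.

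For a fixed set $Z\subseteq P$, define the \emph{reference run} by treating the quiet members of $Z$ as unsampled. Condition on the marks, on all random choices outside $Z$, and on the loud members of $Z$ with their values. This determines the reference run. The other members of $Z$ are quiet independently, each with probability at least $p/2$. Until the real run archives a member of $Z$, the two runs have the same flushes and the same archive. Below, \emph{good} refers to the flush history of the reference run.

\emph{Correctness.} Let $Z$ consist of $m$ points that have arrived in $B(q,r)$. As in Lemma~\ref{hit}, some good $x\in Z$ is sampled except with probability $e^{-4}$. If no member of $Z$ has been archived, the runs have agreed throughout, so $x$ must have been ineligible. In either case the archive has a point within distance $r+s$ of $q$.

\emph{Memory.} Let $Z$ be one of the sets $Z_i$ attaining $\Psi_{R,s}$. It is a clique of $G$, and once a member is archived, no later member is eligible. So every member that is eligible in the real run is eligible in the reference run.

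Suppose the reference run has at least $\ell m$ eligible members, and let $C$ be the first $\ell m$ of them. By Lemma~\ref{good}, at least $\ell m/2$ of these are good once $C$ has been processed. Except with probability $e^{-4\ell}$, one of the good ones is sampled. Then the real run has archived a member of $Z$ by that time. Thus, except with this probability, the real run has at most $\ell m$ eligible members of $Z$.

Now remove the conditioning. Eligibility is decided before the sampling coin is tossed. So the number sampled among the first $\ell m$ eligible members is dominated by a binomial variable of mean $16\ell$. It exceeds $96\ell$ with probability at most $2^{-96\ell}$. By a union bound, with probability $1-O(n^{-7})$ at most $96\ell k$ points of $\bigcup_iZ_i$ ever enter a level.

Inequalities \eqref{peak} and \eqref{enter} and Lemma~\ref{archive} remain valid, with the same proofs. Since $w_j\le h$, the points of $\bigcup_iZ_i$ add $O(1+\ell k)$ to \eqref{peak} and to the archive. The remaining points are bounded as in Theorem~\ref{main}.
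\end{proof}

\subsection{Extension to Batch Queries}

Every answer is verified, so independent copies can be combined.

\begin{corollary}
With $\lceil\log_{10}(B/\delta)\rceil$ independent copies of any of the sketches above, a batch of $B$ queries that satisfy the promise is answered in full with probability at least $1-\delta$.
\end{corollary}

\subsection{\ANN{} in the Turnstile and Sliding-Window Models}

\begin{corollary}
Theorems~\ref{main} and~\ref{fast} remain true if any previously inserted points may be deleted by identifier. Here $n$, $\Phi_R$ and $A$ refer to all inserted points, and the promise is that $B(q,r)$ contains $m$ undeleted points. A deletion costs no more than an insertion.
\end{corollary}
\begin{proof}
Keep the identifiers of stored points in a dictionary. When a stored point is deleted, flag it and remove it from the index if it is there. Flagged points continue through the sieve but are never indexed. The sieve thus runs exactly as it does on the insertions alone. Apply Lemma~\ref{hit} to the undeleted points of $B(q,r)$.
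\end{proof}

For a sliding window of length $W$, start a copy every $W$ arrivals, keep it for $2W$ arrivals, and treat expiry as deletion. At most two copies are active, and one of them covers the window. The bounds hold with $n=2W$ and with the parameters of the corresponding segments of the stream.

\subsection{Lower Bound}\label{lower}

The lower bound of \cite{DDB} uses $n/m$ different dense balls. We show that a single dense ball is expensive when it is hidden among lighter ones. The proof adapts the standard reduction from multiparty disjointness to frequency problems \cite{CKS}, with one extra player who asks the queries. Fix locations $z_1,z_2,\dots$ on the real line, more than $\max\{2,c\}r$ apart.

\begin{theorem}[Space lower bound]\label{lb}
Let $1\le g\le m$. Consider streams on $z_1,\dots,z_U$ in which one location receives at most $2m$ points and every other location receives at most $g$. A one-pass algorithm that solves Problem~\ref{prob} on these streams needs $\Omega(Ug^2/m^2)$ bits.
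\end{theorem}
\begin{proof}
Let $t=\lceil m/g\rceil$, and take an instance of Theorem~\ref{disj} with $t+1$ players. Each of the first $t$ players inserts $g$ copies of $z_i$ for each $i$ in their set, and passes on the memory state. The last player queries $z_i$ for each $i$ in their own set, each time from a fresh copy of that state.

If the sets are disjoint, no query has a stream point within distance $cr$, so every answer is \texttt{NULL}. If they share an element $i$, then $z_i$ has received $tg\in[m,2m]$ points. Its query returns a point with probability at least $9/10$. So $t$ memory states suffice to solve the instance, and one of them has $\Omega(U/t^2)$ bits.
\end{proof}

For $n\ge4m$, take $U=\lfloor n/(2g)\rfloor$. These streams have $\Phi_{2r}=O(1+ng/m^2)$, and they require $\Omega(ng/m^2)$ bits. The case $g=m$ recovers the order of the bound in \cite{DDB}. The argument also applies to each list of cluster sizes separately.

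\begin{corollary}
Fix positive integers $f_1,\dots,f_U$, and let $\psi=\sum_i\min\{1,f_i^2/m^2\}$. Consider streams in which each $z_i$ receives at most $f_i$ points, except that one location may receive up to $2m$. On these streams, Theorem~\ref{tail} with $s=0$ stores $\Ot(1+\psi)$ points. Every algorithm needs $\Omega(\psi/\log(2m))$ bits, even if it knows the $f_i$.
\end{corollary}
\begin{proof}
Take as the sets $Z_i$ the exceptional location and the locations with $f_i\ge m$. This gives $\Psi_{2r,0}\le2+\psi$. For the lower bound, group the locations by the power of two $g$ with $g\le\min\{f_i,m\}<2g$. Some group carries a $1/\log_2(2m)$ fraction of $\psi$. Apply Theorem~\ref{lb} to that group.
\end{proof}

\begin{proposition}[The radius is sharp]
Let $R<2r$ in $\ell_1$, or $R<\sqrt2\,r$ in $\ell_2$. In dimension $m+1$, Problem~\ref{prob} requires $\Omega(n/m)$ bits on streams in which every point has $\deg_R(x)=1$.
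\end{proposition}
\begin{proof}
Repeat the proof of Theorem~\ref{lb} with $g=m$ and $U=\lfloor n/m\rfloor$. Place the locations far apart along the last axis. Replace the $m$ copies of $z_i$ by $z_i+re_1,\dots,z_i+re_m$. These points are at distance $r$ from $z_i$. Their mutual distance is $2r$ in $\ell_1$ and $\sqrt2\,r$ in $\ell_2$.
\end{proof}

\begin{proposition}[The scanning cost is sharp]
Suppose an algorithm accesses points only through distance computations, and can return only points that it has retained. If it solves Problem~\ref{prob} in every metric space while retaining at most $n/(4m)$ points, then on some stream it makes more than $n^2/(4m^2)$ distance computations.
\end{proposition}
\begin{proof}
Choose a uniformly random set $C$ of $m$ of the $n$ stream positions. Put the points of $C\cup\{q\}$ at mutual distance $r$, and let all other distances be $2cr$. Suppose the algorithm never makes more than $n^2/(4m^2)$ distance computations on the stream.

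Fix its coins, and run it with every distance answered by $2cr$. This determines a list of tested pairs and a retained set. With probability at least $3/4$, no tested pair lies inside $C$, so the true run is the same. With probability at least $3/4$, the retained set misses $C$. Hence the query fails with probability at least $1/2$, a contradiction.
\end{proof}

\begin{remark}[Consequences of the lower bounds]
Fix the \textsc{LSH} family. Whenever $A^{1+\rho}=O(\Phi_{2r})$, Theorem~\ref{main} uses $\Ot(\Phi_{2r})$ words in total, hash tables included. The streams of Theorem~\ref{lb} with $g\le h/2$ have $A=O(1)$. So on such streams the total space is optimal, up to logarithmic factors and the cost of representing a point.
\end{remark}

\section{Conclusion}

We have shown that the number of points a streaming \ANN{} sketch must keep is $\widetilde\Theta(1+n\bar m/m^2)$. The sampling bound $n/m$ is the extreme case $\bar m=m$. One algorithm attains the smaller bound in every metric space, without knowing $\bar m$ and without a distributional assumption.

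Three questions remain. The first is the question of \cite{DDB}, whether the index can have near-linear size at the same query time when most of the stream is dense. The second is whether, under deletions, the bounds can depend only on the points currently present. The third is whether the logarithmic factors can be removed. We have not optimized them, and we make no claim about practical performance.

\end{document}
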